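# On the optimality of grid search and the complexity of stable learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether learning rate grid search can be eliminated when $k$ networks are trained against one another. In the worst case, it cannot. For any grid of $m$ learning rates, we construct smooth problems in which each loss is a perfectly conditioned quadratic in its own weights, and gradient descent at the right grid point converges to the unique equilibrium at a speed independent of $k$. Yet every optimiser that is not told the grid point needs $\Omega(m^{k-2})$ queries. The same lower bound holds for layerwise learning rates in a two-network zero-sum game. For linear interactions, we show that the stable learning rates can encode any system of strict polynomial inequalities, so that deciding whether *some* learning rates are stable is $\exists\mathbb R$-complete. Deciding whether *all* are stable, the classical D-stability problem, is $\forall\mathbb R$-complete.

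## 1 Introduction

When several networks learn together, each usually descends its own loss at its own learning rate:

$$
W_i \leftarrow W_i-\eta_i\,\nabla_{W_i}\mathcal L_i(W_1,\dots,W_k),\qquad i=1,\dots,k. \tag{1}
$$

The ratios between the rates can decide whether training converges. Trying $m$ values for each network takes $m^k$ runs.

Bernstein, Vahdat, Yue and Liu [1] set out to remove this exponential cost. They modelled how far a single network can safely move, and derived a learning rule, Fromage, that worked across their benchmarks without tuning. Their programme raises a basic question. Suppose that the geometry of each network is understood perfectly, and that good learning rates exist. Can some optimiser then do about as well as tuned gradient descent, without the search?

**Our contributions:**

1. We prove that grid search is essentially optimal among *all* optimisers (Theorem 1). The bound is unconditional, and allows randomness, higher derivatives and unlimited computation. It extends to the layerwise learning rates of a zero-sum game (Corollary 1).
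2. We prove a universality theorem for the set of stable learning rates (Theorem 2). This determines the complexity of stabilising a matrix by a positive diagonal multiplier, a problem that goes back to Fisher and Fuller [2].
3. We determine the complexity of recognising when the ratios between learning rates need no tuning (Theorem 3). This is the D-stability problem of Arrow and McManus [3].

## 2 Situémonos...

*...so we know where we stand.*

This section fixes the model and reviews three lines of earlier work.

### Interacting networks

To isolate the effect of interaction, we make each network as easy to train as possible.

**Definition 1 (Interacting networks).** Let $W=(W_1,\dots,W_k)\in\mathbb R^d$. Network $i$ has loss

$$
\mathcal L_i(W)=\tfrac12\|W_i-B_i(W)\|_2^2,
$$

where the *target* $B_i$ does not depend on $W_i$. The gradients in (1) form the vector $F(W):=W-B(W)$. A point is an *$\varepsilon$-equilibrium* if $\|F(W)\|_\infty\le\varepsilon$, and an *equilibrium* if $F(W)=0$.

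Each network is thus a linear layer, fitted on whitened inputs to labels that the other networks supply. If the others were frozen, any learning rate in $(0,2)$ would work. The equilibria are exactly the Nash equilibria.

**Definition 2 (Optimiser).** An optimiser is a randomised algorithm with unlimited computation that adaptively queries points $W$ and then outputs a point. A query reveals the germ of $B$ at $W$, and hence all losses and all their derivatives there.

This covers Fromage, LARS [4], Adam, extragradient and Newton's method, together with any outer loop that tunes them.

### Learning rates in optimisation and games

For a single loss, the price of not knowing problem constants has been studied in detail [5, 6]. On smooth, strongly convex problems, even per-coordinate learning rates can be found with polynomial overhead [7].

In games, separating two timescales can stabilise training [8, 9]. So can modifying the update [10, 11]. Broad classes of dynamics nevertheless fail on some games [12, 13], and there are computational obstacles to dynamics that always converge [14].

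Finding a fixed point by queries takes exponential time [15, 16]. Those hard instances come with no guarantee that tuned gradient descent succeeds, so they do not measure the cost of tuning. We use the hidden-path idea of Hirsch, Papadimitriou and Vavasis [15] as one ingredient, with well-separated vertices as in Rubinstein [17].

### Matrix stability

Suppose that each $W_i$ is a scalar and that $F(W)=JW$ is linear.

**Definition 3 (Stable learning rates).** A vector $\eta\in\mathbb R_{>0}^k$ is *stable* for $J$ if every eigenvalue of $\operatorname{diag}(\eta)J$ has positive real part. The matrix $J$ is *D-stable* if every such $\eta$ is stable.

Equivalently, $\eta$ is stable if (1) with rates $t\eta$ converges to zero from every initialisation, for all small $t>0$.

Stable rates exist if $J$ has a nested sequence of positive principal minors [2, 18], but this condition is not necessary. D-stability has many sufficient conditions and has been characterised in low dimensions. A usable general characterisation is a long-standing open problem; see Kushel's survey [19].

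Chen, Fan and Yu [20] expressed D-stability through a structured singular value. That reduces D-stability *to* a hard problem. NP-hardness is known for neighbouring questions, including the stability of interval matrices [21], constrained feedback design [22] and the complex structured singular value [23]. We know of no earlier hardness proof for either problem treated here.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE. The class $\forall\mathbb R$ consists of the complementary problems.

## 3 The cost of finding learning rates

For a first example, take three scalar networks with targets $B_1=-3W_3$, $B_2=3W_1$ and $B_3=3W_2$. By the Routh–Hurwitz criterion, $\eta$ is stable exactly when

$$
(\eta_1+\eta_2)(\eta_2+\eta_3)(\eta_3+\eta_1)>27\,\eta_1\eta_2\eta_3.
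$$

Equal rates fail however small they are, while rates in the ratio $100:10:1$ succeed. The three networks have identical geometry, so only the interaction can explain the difference.

A better optimiser could solve this example directly. Our first theorem shows that in general no such optimiser exists.

**Theorem 1 (Grid search is optimal).** *Let $\Gamma\subset(0,\frac12]$ be a grid of $m\ge2$ learning rates. There is a constant $C$, depending only on $\Gamma$, with the following property. For every $k\ge3$ there are a dimension $d\le Ck$, a subspace $Z\subset\mathbb R^d$ of codimension two, and a distribution over targets $B$ and grid points $\sigma\in\Gamma^k$ such that:*

*a) Regularity. The map $B$ is smooth and $C$-Lipschitz in the maximum norm, with second partial derivatives bounded by $C$. There is exactly one equilibrium $W^\star$, and it lies in $[-1,1]^d$.*

*b) Tuned gradient descent is fast. Let $\rho,\varepsilon\in(0,1]$. Start (1) with $\eta=\sigma$ at any point of $[-1,1]^d$ whose distance from $Z$ is at least $\rho$. Then*

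$$
\|W^t-W^\star\|_\infty\le\varepsilon\qquad\text{for all }t\ge C\log\frac{2}{\rho\varepsilon}.
$$

*This remains true if each of $\eta_3,\dots,\eta_k$ is changed by at most $1/C$.*

*c) Every optimiser is slow. An optimiser that makes $Q$ queries outputs a $(1/C)$-equilibrium with probability at most*

$$
\frac{2(Q+1)}{m^{k-2}}.
$$

The proof is in Appendix A. Grid search solves these problems to constant accuracy with $O(m^k)$ queries. For a fixed grid, part c) therefore shows that it is optimal up to a constant factor.

The construction lets the interaction measure the learning rates. Two networks drive an oscillation. Every other network follows it, with a lag that depends on its learning rate. When all the lags match a hidden pattern, the targets point to the equilibrium. By Brouwer's theorem, the rest of the vector field must also lead to an equilibrium, and we make that route exponentially long.

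Conflict between the losses is essential. If the networks cooperate, then $F$ is the gradient of a common potential. The usual descent lemma then gives an $\varepsilon$-equilibrium in $O(\Delta/\varepsilon^2)$ steps with one shared learning rate, where $\Delta$ is the initial suboptimality.

Fromage and LARS assign a step size to each *layer*. The same obstacle arises there with just two competitors. Give a generator $X$ and a discriminator $Y$ each $k$ layers, and let them share the layerwise learning rates:

$$
X_i\leftarrow X_i-\eta_i\nabla_{X_i}\mathcal V,\qquad Y_i\leftarrow Y_i+\eta_i\nabla_{Y_i}\mathcal V. \tag{2}
$$

**Corollary 1 (Zero-sum games).** *With $F$ drawn as in Theorem 1, let*

$$
\mathcal V(X,Y):=\tfrac12(X-Y)^\top F(X+Y). \tag{3}
$$

*Then $\mathcal V$ has exactly one stationary point. Start (2) with $\eta=\sigma$ at $X,Y\in[-\frac12,\frac12]^d$, with $X+Y$ at distance at least $\rho$ from $Z$. The iterates are within $\varepsilon$ of the stationary point after $O_\Gamma(\log\frac{k}{\rho\varepsilon})$ steps. An optimiser that makes $Q$ queries to $\mathcal V$ finds a point with $\|\nabla\mathcal V\|_\infty\le\frac1{2C}$ with probability at most $2(Q+1)/m^{k-2}$.*

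## 4 The shape of the stable set

Theorem 1 hides information from the optimiser. Now suppose that nothing is hidden: the interaction is linear and the matrix $J$ is given. One might hope for a formula that produces stable learning rates whenever they exist. The next result shows how complicated the stable set can be.

**Theorem 2 (Universality).** *Let $f_1,\dots,f_M$ be non-zero homogeneous integer polynomials in $n$ variables, listed by monomials with exponents in unary. In polynomial time one can construct a $k\times k$ integer matrix $J$ with unit diagonal such that*

$$
\{(\eta_1,\dots,\eta_n):\eta\text{ is stable for }J\}=\{y\in\mathbb R^n_{>0}:f_1(y)>0,\dots,f_M(y)>0\}.
$$

The proof is in Appendix B. The unit diagonal places the problem exactly within Definition 1. In words, the condition "the remaining networks can be tuned" can impose any system of strict polynomial constraints on the ratios of the first $n$ learning rates.

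The proof makes each constraint appear as the sign of a coefficient of the characteristic polynomial. The difficulty is that a learning rate multiplies only one row of $J$, yet must take part in many constraints. We send the constraints through that row with different delays, and choose the delays so that the cross terms do not interfere.

**Corollary 2.** *Deciding whether an integer matrix with unit diagonal has stable learning rates is $\exists\mathbb R$-complete, and in particular NP-hard. Moreover, for every $n$ there is such a matrix of size $\operatorname{poly}(n)$ that has stable learning rates, all of which satisfy*

$$
1<\eta_2/\eta_1<1+2^{-2^n}\qquad\text{and}\qquad \eta_3/\eta_1<2^{-2^n}.
$$

So both the range and the precision that tuning requires can be doubly exponential.

## 5 Stability without tuning

A more modest goal is to recognise the problems on which any ratios between the learning rates will do.

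**Theorem 3 (D-stability).** *Deciding whether a rational matrix $J$ is D-stable is $\forall\mathbb R$-complete, and in particular coNP-hard. This holds even when $J$ is invertible, has positive diagonal, and satisfies $J+J^\top\succeq0$.*

The proof is in Appendix C. It turns a graph into a matrix for which bad learning rates exist exactly when the graph can be placed in the plane with all edges of unit length. Dividing each row by its diagonal entry preserves D-stability and brings the problem within Definition 1.

Theorem 3 explains why a general criterion has been so hard to find. D-stability has no polynomial-time test unless $\mathrm P=\exists\mathbb R$. It has no short, efficiently checkable certificates of any kind unless $\mathrm{NP}=\mathrm{coNP}$. The last hypothesis is sharp, since $J+J^\top\succ0$ already implies D-stability.

Theorems 2 and 3 also transfer to zero-sum games. For $F(W)=JW$, the dynamics (2) on the objective (3) split into one copy driven by $J$ and one driven by $J^\top$ (Equation 7). These matrices have the same stable set. For the matrices of Theorem 3, the objective is convex–concave.

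## 6 Discussion

Can grid search be eliminated for interacting networks? A better model of each individual network is not enough. In Theorem 1 the quadratic model of each loss is exact, good learning rates exist, and the search is still unavoidable. A general guarantee must use further assumptions about the interaction, such as cooperation or monotonicity.

Our examples are worst-case constructions, and we report no experiments. They do not contradict the empirical success of Fromage, nor show that practical adversarial objectives are this hard. Theorems 2 and 3 concern the choice of learning rates only: in a linear problem, the equilibrium itself is easy to compute.

Two questions remain. Part b) of Theorem 1 excludes a subspace of initialisations, and we do not know whether the lower bound survives when tuned descent is fast from *every* starting point. It would also be valuable to find a testable property of practical games that rules out our examples.

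## Broader impact

This work is theoretical. It suggests that the stability of a system of learners should be assessed jointly, since guarantees for each learner need not carry over to the system.

## References

[1] J. Bernstein, A. Vahdat, Y. Yue and M.-Y. Liu. On the distance between two neural networks and the stability of learning. *NeurIPS*, 2020.

[2] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 1958.

[3] K. J. Arrow and M. McManus. A note on dynamic stability. *Econometrica*, 1958.

[4] Y. You, I. Gitman and B. Ginsburg. Large batch training of convolutional networks. arXiv:1708.03888, 2017.

[5] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[6] A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.

[7] F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.

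[8] M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler and S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

[9] T. Fiez and L. J. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.

[10] L. Mescheder, S. Nowozin and A. Geiger. The numerics of GANs. *NeurIPS*, 2017.

[11] D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel. The mechanics of n-player differentiable games. *ICML*, 2018.

[12] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 2003.

[13] A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.

[14] O. Biggar, C. Papadimitriou and G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016, 2026.

[15] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

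[16] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.

[17] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

[18] C. S. Ballantine. Stabilization by a diagonal matrix. *Proc. Amer. Math. Soc.*, 1970.

[19] O. Y. Kushel. Unifying matrix stability concepts with a view to applications. *SIAM Review*, 2019.

[20] J. Chen, M. K. H. Fan and C.-C. Yu. On D-stability and structured singular values. *Systems & Control Letters*, 1995.

[21] A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. *Math. Control Signals Systems*, 1993.

[22] V. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.

[23] O. Toker and H. Özbay. On the complexity of purely complex μ computation and related problems in multidimensional systems. *IEEE Trans. Automatic Control*, 1998.

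[24] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 2017.

[25] J. Matoušek. Intersection graphs of segments and ∃ℝ. arXiv:1406.2636, 2014.

[26] M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[27] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation*, 1990.

## Appendix A: A lower bound for every optimiser

In this appendix $\|\cdot\|$ is the maximum norm, and $\mathbb C$ is identified with $\mathbb R^2$. Constants may depend on $\Gamma$, but never on $k$ or on the dimension.

We shall smooth functions by convolving with a product of one-dimensional bumps of width $\delta$. For a $K$-Lipschitz function, this preserves the Lipschitz constant, changes values by at most $K\delta$, and gives second partial derivatives of size $O(K/\delta)$.

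Applying this to a function of the distance to a set yields a *cutoff*. This is a smooth function with values in $[0,1]$ that equals one on the set and is supported in a prescribed neighbourhood of constant width. Its Lipschitz constant and second partial derivatives are bounded by constants.

### A long hidden path

Call $x_0,\dots,x_N\in\{0,1\}^n$, with $N\ge3$, *scattered* if, for any four of them, each of the sixteen bit patterns occurs in some coordinate. Let $I_j$ be the segment from $x_j$ to $x_{j+1}$, and put $p:=(x_N,1)\in\mathbb R^n\times\mathbb C$.

**Lemma 1.** *There are absolute constants $C_0$ and $r\in(0,\frac1{16}]$ with the following property. Each scattered sequence determines a smooth, $C_0$-Lipschitz map $G:\mathbb R^{n+2}\to[-2,2]^{n+2}$, with second partial derivatives bounded by $C_0$, such that:*

1. *$\|G(z)-z\|\ge\min(1,\|z-p\|)/C_0$ for all $z$.*
2. *$\|G(z)-p\|\le\frac34\|z-p\|$ whenever $\|z-p\|\le r$.*
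3. *The germ of $G$ at $z=(x,c)$ is determined by $x_0$ and by those triples $(j,x_j,x_{j+1})$ for which $I_j$ comes within $\frac14$ of $x$.*

*Proof.* **The tube.** Let $X(s)$ be piecewise linear with $X(j+\frac12)=x_j$, and constant on each side of $[\frac12,N+\frac12]$. Let $\bar s$ be the point of that interval nearest to $s$.

A difference $X(s)-X(s')$ has the form $\sum_j\lambda_jx_j$, with $\sum_j\lambda_j=0$ and at most four non-zero terms. By scattering, its norm is $\frac12\sum_j|\lambda_j|$. Considering equal, adjacent and non-adjacent segments gives

$$
\|X(s)-X(s')\|\ge\tfrac12\min(1,|\bar s-\bar s'|). \tag{4}
$$

Put $s_\star=N+1$ and $\delta=\frac1{32}$. For $s\in[-1,s_\star+\frac14]$ and $(\xi,t)\in\mathbb R^n\times\mathbb R$ with $\|(\xi,t)\|\le\delta$, define

$$
x=X(s)+\xi,\qquad c=c_1+\mathrm ic_2=\begin{cases}1+t-2\pi\mathrm is,&s\le0,\\(1+t)e^{-2\pi\mathrm is},&s\ge0.\end{cases}
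$$

These points form a tube that descends along a vertical line and then winds around the unit circle.

The parametrisation is injective. Indeed, if $s<s'$ give the same $c$, then either $s\ge0$ and $s'-s$ is an integer, or $s<0$ and $s'>\frac34$. In both cases $|\bar s-\bar s'|\ge\frac14$, so (4) gives $\|X(s)-X(s')\|\ge\frac18>2\delta$. The parametrisation is also locally bi-Lipschitz with absolute constants, since $c$ locally determines $(s,t)$ and then $\xi=x-X(s)$.

**The map.** Write $[\![\cdot]\!]$ for truncation to $[0,1]$. On the tube let

$$
\psi=[\![\,2-2\|(\xi,t)\|/\delta\,]\!]\cdot[\![\,\tfrac12+2(s_\star-s)\,]\!].
$$

Extend $\psi$ and $\psi\cdot(\xi,t)$ by zero. Both vanish on the part of the tube's boundary that lies in the box $[-2,2]^{n+2}$. Hence both are Lipschitz on the box, with absolute constants.

Let $\omega=[\![2c_2-3]\!]$. Define a vector field $e$ on the box, with horizontal part acting on $(x,c_1)$ and vertical part acting on $c_2$:

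$$
e_{\rm hor}=-(1-\omega)\,\psi\cdot(\xi,t)-\omega\cdot(x-x_0,\,c_1-1),\qquad e_{\rm ver}=1-2\psi.
$$

Where $\omega>0$, only the vertical part of the tube is present, and there $(\xi,t)=(x-x_0,c_1-1)$. Let $\Pi$ be coordinatewise projection onto the box, and set $G_0(z)=\Pi(\Pi z+e(\Pi z))$.

We check property 1 for $G_0$, first for $z$ in the box.

- Suppose $\psi<\frac14$ and $c_2\le\frac74$. Then the vertical displacement is at least $\frac14$.
- Suppose $\psi<\frac14$ and $c_2>\frac74$. Then $\|(x-x_0,c_1-1)\|>\delta/2$, and $(x,c_1)$ moves at least halfway to $(x_0,1)$.
- Suppose $\psi\ge\frac14$. Then the horizontal displacement is at least $\frac14\|(\xi,t)\|$. If also $\|(\xi,t)\|\le\delta/2$, the vertical displacement is at least $\min(1-\delta,4|s-s_\star|)$. The point $p$ has coordinates $(s,\xi,t)=(s_\star,0,0)$, so the bound follows.

Outside the box, use $\|G_0(z)-z\|\ge\max(\|G_0(\Pi z)-\Pi z\|,\|z-\Pi z\|)$.

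Near $p$ we have $\psi=\frac12+\frac1\pi\arg c$, and

$$
G_0(z)=\big(x-\psi\cdot(x-x_N),\ \ c_1-\psi\cdot(|c|-1),\ \ c_2-\tfrac2\pi\arg c\big).
$$

This map is smooth and fixes $p$. Its derivative there is diagonal, with entries $\frac12$ and $1-\frac2\pi$. Since $\psi$ depends only on $c$, property 2 holds on a ball of absolute radius $2r$.

**Smoothing.** Let $G_1$ be $G_0$ smoothed at a small absolute width. Let $\chi_0$ be a cutoff equal to one within $r$ of $p$ and supported within $2r$ of $p$. Set $G=\chi_0G_0+(1-\chi_0)G_1$. For a small enough width, properties 1 and 2 persist. Property 3 holds because $I_j$ affects $G_0$ only where $x$ is within $\delta$ of $I_j$, and $\chi_0$ vanishes unless $x$ is within $2r$ of $I_{N-1}$. ∎

### The interacting networks

Let $M=m^{k-2}$ and $N=M+1$. Independent uniform points $x_0,\dots,x_N\in\{0,1\}^n$ fail to be scattered with probability at most $16(N+1)^4(15/16)^n$. Choose $n=O(\log M)$ so that this is at most $\frac14$ and

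$$
N(3/4)^n\le\frac1{2M}. \tag{5}
$$

Draw the points conditioned on being scattered, and take $G$ from Lemma 1. Fix $\alpha\in\Gamma$ and set $\sigma_1=\sigma_2=\alpha$. Independently draw $(\sigma_3,\dots,\sigma_k)$ uniformly from $\Gamma^{k-2}$.

**The oscillator.** Let $\beta(R)$ be $\max(R,\frac12)$ smoothed by an even bump of radius $\frac16$. Thus $\beta(R)=\frac12$ for $R\le\frac13$, and $\beta(R)=R$ for $R\ge\frac23$. For $c\in\mathbb C$ and $g\in[0,1]$ define

$$
\nu(c)=\frac{c}{\beta(|c|)},\qquad \Phi_g(c)=-c+g\,(1+\mathrm i)\,\nu(c).
$$

In modulus, $\nu$ is 2-Lipschitz and bounded by one, and $\Phi_g$ is odd and 4-Lipschitz. Since $|-1+t(1+\mathrm i)|\ge1/\sqrt2$ for real $t$,

$$
|\Phi_g(c)|\ge|c|/\sqrt2. \tag{6}
$$

Put $h=\alpha/4$. The map $R\mapsto|(1-h)R+h(1+\mathrm i)|$ is a contraction, with fixed point $R_\star\in[1,\sqrt2]$. Set

$$
\lambda=1-h+\frac{h(1+\mathrm i)}{R_\star},\qquad \mu(\eta)=\frac{\eta}{\lambda-1+\eta}.
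$$

Then $|\lambda|=1$ and $\lambda\ne1$, so $\mu$ is injective on $(0,1]$. Let $\vartheta$ be one tenth of the least distance between two points of $\mu(\Gamma)$.

**The weights.** Network 1 holds $(u,z)$ and network 2 holds $(v,z')$, both in $\mathbb C\times\mathbb R^{n+2}$. Each network $i\ge3$ holds $y_i\in\mathbb C$, and network 3 also holds $f\in\mathbb R$. Thus $d=O(k\log m)$. Let $Z=\{u+v=0\}$.

We use three cutoffs.

- The *door* $\chi_\sigma(v,y)$ equals one when $|v|\ge\frac34$ and $|y_i-\mu(\sigma_i)v|\le\vartheta$ for all $i\ge3$. It is supported where $|v|\ge\frac12$ and all these differences are at most $2\vartheta$. Different $\sigma$ therefore give disjoint supports.
- The *flag* $\chi_p(z,z')$ equals one when $z$ and $z'$ are both within $r/2$ of $p$. It is supported in the *trap*, the set where both are within $r$ of $p$.
- The *gain* $g=g(f)$ equals one for $f\le\frac13$ and zero for $f\ge\frac23$.

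The targets are as follows.

| Network | Weight | Target |
|---|---|---|
| 1 | $u$ | $v+\frac14\Phi_g(v)$ |
| 1 | $z$ | $\chi_\sigma\,p+(1-\chi_\sigma)\,G(z')$ |
| 2 | $v$ | $u+\frac14\Phi_g(u)$ |
| 2 | $z'$ | $z$ |
| $i\ge3$ | $y_i$ | $v$ |
| 3 | $f$ | $\chi_p(z,z')$ |

No target depends on its own network's weights, so Definition 1 applies.

### Proof of Theorem 1 part a)

The smoothness bounds follow from those of the ingredients. Consider an $\varepsilon$-equilibrium with $\varepsilon$ small. Subtracting the conditions on $u$ and $v$ gives

$$
2(u-v)=\tfrac14\big(\Phi_g(v)-\Phi_g(u)\big)+O(\varepsilon).
$$

Since $\Phi_g$ is 4-Lipschitz, $u-v=O(\varepsilon)$. It follows that $\Phi_g(v)=O(\varepsilon)$, and by (6) that $v=O(\varepsilon)$. Hence $\chi_\sigma=0$.

The conditions on $z$ and $z'$ now give $\|G(z')-z'\|\le2\varepsilon$. By Lemma 1, $\|z'-p\|\le2C_0\varepsilon$. So for large $C$, **every $(1/C)$-equilibrium has $\|z'-p\|\le r$.**

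Taking $\varepsilon=0$ shows that the only equilibrium is $u=v=y_i=0$, $z=z'=p$, $f=1$. ∎

### Proof of Theorem 1 part b)

Consider the product set on which $|u|,|v|,|y_i|,|f|,\|z\|,\|z'\|$ are all at most 2. It contains $[-1,1]^d$ and is mapped into itself by $B$. Each update is a convex combination of a weight and its target, so the iterates stay in this set.

**Inside the trap.** By Lemma 1, the target of $z$ is within $\frac34\|z'-p\|$ of $p$, whatever the value of the door. The trap is therefore invariant. Moreover, $\max(\|z-p\|,\frac78\|z'-p\|)$ shrinks by a factor $1-\alpha/8$ per step.

After $O(1)$ steps the flag is permanently one. Then $f\to1$ geometrically, and after $O(1)$ more steps the gain is permanently zero. The targets of $u$ and $v$ become $\frac34v$ and $\frac34u$. So $u$, $v$ and all the $y_i$ tend to zero geometrically.

It remains to show that the trap is reached within $O(\log(2/\rho))$ steps. The statements below apply for as long as it has not been reached.

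**The oscillation starts.** The flag is zero, so after $O(1)$ steps the gain stays at one. Let $a=(u+v)/2$ and $b=(u-v)/2$. Since $\eta_1=\eta_2=\alpha$, one step gives

$$
a^+=a+\tfrac h2\big(\Phi_g(u)+\Phi_g(v)\big),\qquad b^+=(1-2\alpha)b+\tfrac h2\big(\Phi_g(v)-\Phi_g(u)\big).
$$

As $\Phi_g$ is odd and 4-Lipschitz, we have $|a^+|\ge(1-\alpha)|a|$ and $|b^+|\le(1-\alpha)|b|$. After $O(1)$ steps, therefore, $g=1$, $|b|\le\frac1{48}$ and $|a|=\Omega(\rho)$. From then on,

$$
\big|a^+-(1-h)a-h(1+\mathrm i)\nu(a)\big|\le3h|b|.
$$

There are three cases.

- If $|a|\le\frac14$, then $u$ and $v$ lie in the disc where $\nu(c)=2c$. So $a^+=(1+h+2h\mathrm i)a$ exactly.
- If $\frac14\le|a|\le\frac23$, then $\beta(|a|)\le\frac23$. So $|a^+|\ge(1+\frac h2)|a|-\frac h{16}\ge(1+\frac h4)|a|$.
- If $|a|\ge\frac23$, then $|a^+|\ge(1-h)|a|+h-\frac h{16}\ge\frac23$.

Thus $|a|$ stays at least $\frac23$ after $O(\log(2/\rho))$ steps.

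**The door opens.** We now have

$$
|a^+|=\big|(1-h)|a|+h(1+\mathrm i)\big|+O(|b|),\qquad \frac{a^+}{a}=1-h+\frac{h(1+\mathrm i)}{|a|}+O(|b|).
$$

Hence $|a|\to R_\star$, $a^+/a\to\lambda$ and $v/a\to1$, all geometrically. The bounded ratios $w_i=y_i/a$ then satisfy

$$
w_i^+=\frac{(1-\eta_i)w_i+\eta_i}{\lambda}+\text{a geometrically decaying error}.
$$

So $w_i\to\mu(\eta_i)$ geometrically, uniformly in $i$. For large $C$, the condition $|\eta_i-\sigma_i|\le1/C$ ensures that $|\mu(\eta_i)-\mu(\sigma_i)|\le\vartheta/4$.

After $O(1)$ further steps the door therefore stays at one. The target of $z$ is then $p$, and $z'$ follows $z$. The trap is reached in $O(1)$ more steps. ∎

### Proof of Theorem 1 part c)

Condition on the optimiser's randomness, and count its output as query $Q+1$. We may assume that $Q+1\le M$. Call query $t$ *lucky* if either of the following holds:

- $(v,y)$ lies in the support of $\chi_\sigma$;
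- the $x$-part of $z'$ is within $\frac14$ of some $I_j$ with $j\ge t$.

Since $x_N\in I_{N-1}$ and $t\le N-1$, any query with $\|z'-p\|\le r$ is lucky. In particular, a successful output is lucky.

At an unlucky query, the door and the flag vanish nearby. By Lemma 1, the answer is then a fixed function of the query and of $x_0,\dots,x_t$. Define a *simulated run* that always answers with this function, and answers in a fixed arbitrary way where it is undefined. On scattered sequences, the true and simulated runs make the same queries up to and including the first lucky one.

Now drop the conditioning on being scattered. Query $t$ of the simulated run depends only on $x_0,\dots,x_{t-1}$.

The door supports are disjoint, so the query lies in the true one with probability at most $1/M$. For $j\ge t$, the endpoints of $I_j$ are independent of the query. In each coordinate, at least one of the values $0$ and $1$ is farther than $\frac14$ from the query, and both endpoints take that value with probability $\frac14$. So the query is within $\frac14$ of $I_j$ with probability at most $(3/4)^n$.

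By (5), some simulated query is lucky with probability at most $3(Q+1)/(2M)$. Restoring the conditioning multiplies this by at most $\frac43$. ∎

### Proof of Corollary 1

Put $W=X+Y$, $U=X-Y$ and $D=\operatorname{diag}(\eta)$, with each rate repeated over its layer. Then

$$
\nabla_X\mathcal V-\nabla_Y\mathcal V=F(W),\qquad \nabla_X\mathcal V+\nabla_Y\mathcal V=F'(W)^\top U.
$$

So (2) becomes

$$
W^+=W-DF(W),\qquad U^+=\big(I-DF'(W)^\top\big)U. \tag{7}
$$

A query to $\mathcal V$ can be answered by one query to $B$. Also, $\|\nabla\mathcal V\|\le\frac1{2C}$ implies that $W$ is a $(1/C)$-equilibrium. This gives the lower bound.

The sequence $W^t$ obeys Theorem 1 part b). Near $W^\star$, the analysis inside the trap gives $\|W^t-W^\star\|\le C'e^{-t/C'}\|W^0-W^\star\|$ for a constant $C'$. Differentiating at $W^\star$ shows that $A:=I-DF'(W^\star)$ satisfies $\|A^t\|_{\infty\to\infty}\le C'e^{-t/C'}$. In particular $F'(W^\star)$ is invertible, so the only stationary point is $W=W^\star$, $U=0$.

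The matrices acting on $U$ have bounded $\ell_1$ operator norm. They differ from $DA^\top D^{-1}$ by $O(d^2\|W^t-W^\star\|)$, and a constant power of that limit has $\ell_1$ operator norm at most $\frac14$.

So after $O(\log(k/\rho))$ steps, $\|U\|_1$ halves every $O(1)$ steps. Before then it grows by at most a constant factor per step, starting from at most $d$. The stated rate follows. ∎

## Appendix B: Encoding inequalities in learning rates

A polynomial is *Hurwitz* if all its roots have negative real part. We use two standard facts about a real Hurwitz polynomial with constant term one.

- **(H1)** All its coefficients, up to its degree, are positive. This follows by factoring it into real linear and quadratic terms.
- **(H2)** It stays Hurwitz under a sufficiently small real perturbation that either keeps the degree, or raises the degree by one with a positive leading coefficient. The old roots move little. Any new root is real, and it is negative because all coefficients are positive.

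Fact (H2) is the timescale separation step of [2, 18].

### From paths to matrices

A *diagram* is a directed acyclic graph with integer edge weights. It has a source, a sink and $k$ further vertices called *nodes*, and no edge directly from source to sink. A *path* runs from source to sink. Its weight is the product of its edge weights, and its length is its number of nodes. Edges have weight one unless we say otherwise.

Given a value $\tau_v$ at each node, define

$$
P_\tau(s)=1+\sum_{\text{paths }\pi}\operatorname{weight}(\pi)\prod_{v\in\pi}(\tau_vs).
$$

Call the diagram *complete* if a path of weight one visits all nodes and, for each node, a path of weight one omits exactly that node.

**Lemma 2.** *From a complete diagram one can compute in polynomial time an integer matrix $J$ with unit diagonal such that $\eta$ is stable for $J$ if and only if $P_\tau$ is Hurwitz, where $\tau_v=1/\eta_v$.*

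*Proof.* Let $A_{vu}$ be the weight of the edge $u\to v$. Let $a$ and $b$ list the weights out of the source and into the sink. Put $K=ab^\top-A$ and $T=\operatorname{diag}(\tau)$. Since $TA$ is nilpotent, the matrix determinant lemma gives

$$
\det(I+sTK)=1+b^\top(I-sTA)^{-1}sTa=P_\tau(s).
$$

Compare coefficients of $\prod_{v\in S}\tau_v$. The principal minor of $K$ on $S$ is the weight of the path with node set $S$, of which there is at most one.

So $\det K=1$, and every principal minor of order $k-1$ is one. Hence $J=K^{-1}$ is an integer matrix with unit diagonal. Finally $\operatorname{diag}(\eta)J=(KT)^{-1}$, whose eigenvalues are the negatives of the roots of $P_\tau$. ∎

### Inequalities as coefficients

**Lemma 3.** *Given polynomials as in Theorem 2, all of positive degree, one can construct in polynomial time a diagram containing nodes $1,\dots,n$, and a bound $L$ on its path lengths, such that:*

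1. *If $\tau>0$ and the coefficients of $s,\dots,s^L$ in $P_\tau$ are positive, then $f_j(\tau_1,\dots,\tau_n)>0$ for all $j$.*
2. *Every positive solution of these inequalities extends to some $\tau>0$ for which $P_\tau$ is Hurwitz of degree $L$.*

*Proof.* **Constraints.** Begin with isolated nodes $1,\dots,n$. For each monomial of each $f_j$, add a chain of new nodes, one for each factor of the monomial. Call these nodes *copies*. Let $\hat f_j$ be $f_j$ evaluated on its copies. We impose two kinds of constraint:

- $\hat f_j>0$ for each $j$;
- $\pm(\tau_i-\tau_v)>0$ for each copy $v$ of variable $i$, where the sign is that of the coefficient of its monomial.

Together these imply $f_j>\hat f_j>0$. Conversely, a positive solution of the original inequalities satisfies them once each copy is placed close to its variable, on the appropriate side.

Number the constraints $q_c>0$ for $c=1,2,\dots$. Let $e_c$ be the degree of $q_c$, and let $E=\max_ce_c$.

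Give each constraint *inputs* and weighted *outputs*. For $\hat f_j$, the inputs are the first nodes of its chains. The outputs are the last nodes, weighted by the monomial coefficients. For a comparison, $i$ and $v$ are both inputs and outputs, with output weights $\pm1$ and $\mp1$.

Let $R_{cc'}(s)$ be the sum, over routes from an input of $c$ to an output of $c'$, of the output weight times $\prod_v(\tau_vs)$. Only degrees $1,\dots,E$ occur, and

$$
R_{cc}(s)=q_c\,s^{e_c}.
$$

**Delays.** We remove cross terms with a progression-free set, a device familiar from [27]. Let $b_c$ be the integer whose ternary digits are the binary digits of $c$. Adding two such numbers involves no carries, so $b_c+b_{c'}=2b_{c''}$ forces $c=c'=c''$. Put

$$
\Lambda=10E\max_cb_c,\qquad a_c=\Lambda b_c,\qquad j_c=2a_c+e_c,\qquad L=2\max_ca_c+E+1.
$$

Add three chains.

- The first leaves the source and has $\max_ca_c$ nodes. Its $a_c$-th node has an edge to each input of $c$.
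- The second enters the sink and has $\max_ca_c$ nodes. Each output of $c$ has an edge, carrying its output weight, to the $a_c$-th node counted from the sink.
- The third enters the sink and has $L$ nodes. The source has an edge to the $j$-th node counted from the sink, for every $j\le L$ that is not one of the $j_c$.

Then

$$
P_\tau(s)=1+\sum_{c,c'}U_cV_{c'}\,s^{a_c+a_{c'}}R_{cc'}(s)+\sum_{j\notin\{j_c\}}S_js^j.
$$

Here $U_c$, $V_c$ and $S_j$ are partial products along the three chains. They can be given arbitrary positive values.

Since $E<\Lambda$, the only term of degree $j_c$ comes from the pair $(c,c)$. Its coefficient is $U_cV_cq_c$. This proves claim 1.

**Stability.** Suppose that all $q_c>0$. For small $\theta>0$ choose $U_c=V_c=(\theta^{j_c^2}/q_c)^{1/2}$. The coefficient of $s^{j_c}$ is then $\theta^{j_c^2}$.

For $c\ne c'$, let $x=(j_c+j_{c'})/2$ and $y=|j_c-j_{c'}|/2$. The corresponding terms have size $O(\theta^{x^2+y^2})$ and degrees $j\le x+E$. Also $y\ge0.95\Lambda$, so

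$$
j^2-x^2\le2xE+E^2\le4\Lambda E\max_cb_c+3E^2\le0.43\Lambda^2<y^2.
$$

The cross terms of degree $j$ are therefore $o(\theta^{j^2})$. For small $\theta$ we can choose $S_j>0$ so that

$$
P_\tau(s)=\sum_{j=0}^L\theta^{j^2}s^j.
$$

At $s=-\theta^{-2j}$, term $i$ has magnitude $\theta^{(i-j)^2-j^2}$. For $\theta\le\frac14$, term $j$ outweighs all the others combined. The signs alternate as $j=0,\dots,L$, so $P_\tau$ has $L$ negative roots. ∎

### Completing the diagram

**Lemma 4.** *A diagram whose paths have length at most $L$ can be extended, in time polynomial in its size and $L$, to a complete diagram such that:*

1. *Every new path has length greater than $L$.*
2. *Positive values for which the old polynomial is Hurwitz of degree $L$ extend to positive values for which the new polynomial is Hurwitz.*

*Proof.* **Construction.** List the old nodes in topological order as $v_1,\dots,v_r$. Proceed in three steps.

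(i) Add chains $\ell_0,\dots,\ell_r$ of $L+1$ nodes each. Join the source to the start of $\ell_0$. For $1\le j\le r$, join the end of $\ell_{j-1}$ to both $v_j$ and the start of $\ell_j$, and join $v_j$ to the start of $\ell_j$. Let $H>L$ be the number of nodes so far.

(ii) Add a node $g$, with an edge from the end of $\ell_r$, and a chain $o_{2H}\to\dots\to o_1\to\text{sink}$. Join the source to $o_j$ for $L<j<H$. For $0\le j\le H$, add edges

$$
\text{source}\to o_{H+j}\ \text{ of weight }\binom{2H+1}{j},\qquad g\to o_{H+j}\ \text{ of weight }\binom{2H+1}{H+1+j}.
$$

(iii) Take each node $v$ added in (i) or (ii) in turn. Give it a twin $v'$ with the same incoming and outgoing edges, and add the edge $v\to v'$.

The route through $\ell_0,v_1,\ell_1,\dots,v_r,\ell_r,g,o_{2H},\dots,o_1$, visiting each twin, has weight one. It can omit any one old node by passing directly between chains. It can omit any one new node by using only the other member of its pair. So the diagram is complete.

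A new path either traverses a whole chain $\ell_j$, or enters the last chain at some $o_j$ with $j>L$. This proves claim 1.

**Choosing the values.** Start with all new values zero, so that the polynomial is the old one.

First choose positive values at $o_1,\dots,o_H$. This adds $\sum_{L<j\le H}O_js^j$, where the partial products $O_j$ are arbitrary positive numbers. Choose them successively small. By (H2), the result is Hurwitz of degree $H$.

Next give the chains $\ell_j$ small positive values. This adds small terms of degree less than $H$, since the contributing paths cannot contain $\ell_r$. Call the resulting Hurwitz polynomial $P_1$.

Let $R(s)$ be the path sum from the source to the end of $\ell_r$. It has degree $H$ and a positive leading coefficient $\kappa$. Give $o_{H+1},\dots,o_{2H}$ the value $w$, and give $g$ the value $w^{H+1}/\kappa$. The polynomial becomes

$$
P_2(s)=P_1(s)+O_Hs^H\left[\sum_{j=1}^H\binom{2H+1}{j}(ws)^j+\frac{w^{H+1}sR(s)}{\kappa}\sum_{j=0}^H\binom{2H+1}{H+1+j}(ws)^j\right].
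$$

It has degree $3H+1$. As $w\to0$, we have $P_2\to P_1$ locally uniformly. We also have

$$
\frac{P_2(t/w)}{O_H(t/w)^H}\longrightarrow(1+t)^{2H+1}\qquad\text{uniformly on }|t+1|\le\tfrac12.
$$

By Rouché's theorem, for small $w$ the polynomial $P_2$ has $H$ roots near those of $P_1$, and $2H+1$ further roots with $|ws+1|<\frac12$. These are all its roots, so it is Hurwitz.

Finally give the twins small positive values, one at a time. Each raises the degree by one. The new leading coefficient is positive, since it comes from the path through all nodes of non-zero value. By (H2) the polynomial stays Hurwitz. ∎

### Proof of Theorem 2

Replace each $f_j(y)$ by $(\tau_1\cdots\tau_n)^{1+\deg f_j}f_j(1/\tau_1,\dots,1/\tau_n)$. This is a homogeneous polynomial of positive degree, with the same sign as $f_j(y)$ at $\tau=1/y$. Apply Lemma 3, then Lemma 4, then Lemma 2.

If $\eta$ is stable, the final polynomial is Hurwitz, so its coefficients are positive by (H1). Lemma 4 left the coefficients up to degree $L$ unchanged. By Lemma 3, $f_j(\eta_1,\dots,\eta_n)>0$ for all $j$.

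Conversely, the second claims of Lemmas 3 and 4 extend any positive solution to a stable $\eta$. ∎

### Proof of Corollary 2

By Lyapunov's theorem, $\eta$ is stable exactly when some $P\succ0$ satisfies $PDJ+(DJ)^\top P\succ0$, where $D=\operatorname{diag}(\eta)$. Positive definiteness can be witnessed by Cholesky factors, so the problem lies in $\exists\mathbb R$.

For hardness we use the following result [24, 25]: *deciding whether a finite system of strict polynomial inequalities with integer coefficients has a real solution is $\exists\mathbb R$-complete.*

Given such a system, write every variable and constant as a difference of two positive quantities. Propagate these pairs through sums and products, using $(a-b)(c-d)=(ac+bd)-(ad+bc)$. Each inequality becomes $P>P'$, where $P$ and $P'$ are gates of a polynomial-size circuit that uses only addition and multiplication of positive quantities.

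For each gate $g=a\circ b$, introduce positive variables $g^-$ and $g^+$ subject to

$$
g^-<a^-\circ b^-,\qquad g^+>a^+\circ b^+,
$$

where $a^\pm=a$ at the inputs. Replace $P>P'$ by $P^->P'^+$. By monotonicity and continuity, the new system is solvable exactly when the old one is. It has degree at most two. Homogenise it with one more positive variable and apply Theorem 2.

For the last claim, apply Theorem 2 to the system

$$
2y_0<\eta_1,\qquad \eta_1y_{j+1}<y_j^2\quad(0\le j<n),\qquad \eta_3<y_n,\qquad \eta_1<\eta_2<\eta_1+y_n.
$$

It has positive solutions, and all of them satisfy $y_n/\eta_1<2^{-2^n}$. ∎

## Appendix C: D-stability and planar linkages

We use a theorem of Schaefer [26]: *given a graph, it is $\exists\mathbb R$-complete to decide whether its vertices can be placed in the plane, with coincidences allowed, so that every edge has length one.* Call such a graph *realisable*. The passage between stability and phases below is in the spirit of structured singular value theory [20, 23].

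### Proof of Theorem 3

Failure of D-stability asserts that there are $\eta>0$ and an eigenpair of $\operatorname{diag}(\eta)J$ whose eigenvalue has non-positive real part. So D-stability lies in $\forall\mathbb R$.

**The matrix.** Given a graph, add a disjoint triangle. This does not affect realisability. Orient the $n$ edges, and let $P$ be the orthogonal projection onto the space of edge vectors $(x_{\rm head}-x_{\rm tail})$. The matrix $P$ is rational and computable in polynomial time.

The graph is realisable exactly when $Pw=w$ for some $w\in\mathbb C^n$ with all $|w_j|=1$. The triangle ensures that $P\mathbf 1\ne\mathbf 1$, since $\pm1\pm1\pm1\ne0$.

Let $A=\mathbf 1\mathbf 1^\top/n$. Define a real $6n\times6n$ matrix $S$ by

$$
S(y_1,\dots,y_6)=(Ay_6,\ y_1,\ y_2,\ Py_3,\ y_4,\ y_5).
$$

Then $\|Sy\|_2\le\|y\|_2$. Suppose that

$$
Sy=\Omega y,\qquad y\ne0,\qquad \Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_6)\text{ diagonal and unitary}. \tag{8}
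$$

Equality of norms forces $Ay_6=y_6$ and $Py_3=y_3$. Thus $y_6=t\mathbf 1$ and $y_3=t(\Omega_1\Omega_2\Omega_3)^{-1}\mathbf 1$. We have $t\ne0$, since otherwise $y=0$. So (8) implies that the graph is realisable.

The same argument with $\Omega=\pm I$ would give $P\mathbf 1=\mathbf 1$. Hence $I\pm S$ are invertible, and we may define the invertible rational matrix

$$
J=(I-S)(I+S)^{-1}.
$$

**Its properties.** For real $x=(I+S)y$ we have $x^\top Jx=\|y\|_2^2-\|Sy\|_2^2\ge0$. So $J+J^\top\succeq0$.

For the diagonal, put $\gamma=\|\mathbf 1-P\mathbf 1\|_2>0$. The matrix $S^6$ is block diagonal, with blocks $AP$ and $PA=(AP)^\top$, and

$$
(I-AP)^{-1}=I+\mathbf 1(P\mathbf 1)^\top/\gamma^2.
$$

Now $J=2(I+S)^{-1}-I$ and $(I+S)^{-1}=(I-S^6)^{-1}\sum_{j=0}^5(-S)^j$. Only the term $j=0$ contributes to the diagonal blocks. Since $(P\mathbf 1)_j\ge1-\gamma$, each diagonal entry of $J$ has the form

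$$
1+\frac{2(P\mathbf 1)_j}{\gamma^2}\ \ge\ \frac{(\gamma-1)^2+1}{\gamma^2}\ >\ 0.
$$

**Unstable rates give a realisation.** Let $D=\operatorname{diag}(\eta)$ and $DJx=\lambda x$ with $x\ne0$. Then $\lambda\,x^*D^{-1}x=x^*Jx$, so $\operatorname{Re}\lambda\ge0$. Also $\lambda\ne0$. So $\eta$ fails to be stable exactly when some eigenvalue is $\mathrm i\omega$, with $\omega$ real and non-zero.

Writing $x=(I+S)y$, the equation $DJx=\mathrm i\omega x$ is equivalent to

$$
Sy=\Omega y,\qquad \Omega=\operatorname{diag}\left(\frac{\eta_v-\mathrm i\omega}{\eta_v+\mathrm i\omega}\right). \tag{9}
$$

This is an instance of (8), so the graph is realisable.

**A realisation gives unstable rates.** Let $Pw=w$ with all $|w_j|=1$, and take $\omega=1$. As $\eta_v$ ranges over $(0,\infty)$, the corresponding entry of $\Omega$ in (9) ranges over the open lower half of the unit circle. Products of three such numbers cover the whole circle. So we can choose $\eta$ with

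$$
\Omega_1\Omega_2\Omega_3=\operatorname{diag}(w)^{-1},\qquad \Omega_4\Omega_5\Omega_6=\operatorname{diag}(w).
$$

Set $y_j=(\Omega_1\cdots\Omega_j)^{-1}\mathbf 1$. Then $y_3=w$ and $y_6=\mathbf 1$, so (9) holds and $\eta$ is not stable.

Thus $J$ is D-stable exactly when the graph is not realisable. ∎
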